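# THE MAXIMUM PRINCIPLE AND THE GRADIENT OF A NONSMOOTH VALUE FUNCTION IN OPTIMAL CONTROL AND DIFFERENTIAL GAMES

Claude

*Autonomous unpublished manuscript*

Rozonoér proved that the adjoint vector of an optimal control problem is minus the gradient of the value function wherever that function is continuously differentiable. We remove this hypothesis and extend the theorem to deterministic zero-sum differential games. We assume a fixed time, a free right end, compact control sets, continuous dynamics of linear growth that are continuously differentiable in the state, and a locally Lipschitz terminal cost. The adjoint equation is allowed a martingale term. For every optimal strategy there is a random limiting play along which the Hamiltonian and minus the adjoint vector form a limiting supergradient of the value at every time before the last. No convex hull is taken. If the strategy is not prescribed, there is a solution of the canonical inclusion along which they form both a limiting supergradient and a limiting subgradient. Examples show that the martingale term cannot be omitted and that the first relation cannot be made two-sided.

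## 1. The Problem and Earlier Results

In this section we pose a two-player version of the problem of [1] and review what is known about it.

### a) The Game

Consider the system

$$\dot x=f(t,x,u,v),\qquad 0\le t\le T,\quad x(0)=x^0\in\mathbb R^n,\quad u\in U,\ v\in V.\tag{1.1}$$

The player choosing $u$ minimizes $g(x(T))$, and the player choosing $v$ maximizes it. We assume throughout:

**(A)** $U$ and $V$ are compact subsets of Euclidean spaces, $f$ and $f_x$ are continuous, $|f|\le C(1+|x|)$, and $g$ is locally Lipschitz.

Neither convexity nor the Isaacs condition is required.

A *strategy* $\alpha$ assigns a measurable control $u=\alpha[v]$ to each measurable control $v$, so that controls agreeing a.e. on $[0,t]$ receive responses agreeing a.e. on $[0,t]$. Its cost is $J(\alpha)=\sup_v g(x(T))$. The *value* $S(t,x)$ is the infimum of the cost for the game started at $(t,x)$. A sequence $\alpha_j$ is *minimizing* if $J(\alpha_j)\to S(0,x^0)$. An optimal strategy is regarded as a constant minimizing sequence. When $V$ is a point and $g$ is linear, this is the problem of [1].

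### b) The Equation of Dynamic Programming

Put

$$H(t,x,p,u,v)=p\cdot f(t,x,u,v),\qquad \mathcal H(t,x,p)=\min_{v}\max_{u}H .$$

Let $D^+S$ and $D^-S$ be the Fréchet superdifferential and subdifferential in $(t,x)$. The *limiting* sets $\partial^\pm S(t,x)$ consist of all limits of elements of $D^\pm S(t_i,x_i)$, where $(t_i,x_i)\to(t,x)$ and $0<t_i<T$. They have closed graphs and need not be convex. For $0<t<T$, the convex hull of either is Clarke's generalized gradient $\partial S$ [2].

We use the following theorem of Evans and Souganidis [3]. Suppose $f$ and $g$ are bounded, uniformly continuous and Lipschitz in $x$. Then $S$ is Lipschitz. It is the only bounded uniformly continuous function with $S(T,\cdot)=g$ that solves $S_t=\mathcal H(t,x,-S_x)$ in the viscosity sense: for $0<t<T$,

$$a\ge\mathcal H(t,x,-q)\ \text{ if }(a,q)\in D^+S(t,x),\qquad a\le\mathcal H(t,x,-q)\ \text{ if }(a,q)\in D^-S(t,x).\tag{1.2}$$

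The same is true when a running cost with the properties of $f$ is included in the cost and in the Hamiltonian.

### c) Earlier Results

Theorem 6 of [1] concerns one player and a region in which $S\in C^1$. It states that an optimal control satisfies the maximum condition with $p=-S_x$, that $S_t=H$ along the trajectory, and that Bellman's equation holds in the region.

For one player, Clarke and Vinter [4] proved that some adjoint arc satisfies $-p\in\partial_xS$ a.e., and Vinter [5] proved $(\mathcal H,-p)\in\partial S$. Bettiol, Frankowska and Vinter [6] obtained both relations for one arc. For smoother data there are relations with Fréchet differentials and of second order; see [7] and its references.

For two players, the classical theory [8, 9] assumes that the value is piecewise smooth and treats each kind of singular surface separately. A maximum principle for optimal strategies was given by Ledyaev [10]. Auxiliary randomness was brought into deterministic games by the stochastic program synthesis of Krasovskii and Tret'yakov [11]. For nonconvex Hamiltonians depending only on $p$, Evans [12] represented the solution and its derivatives by averages over characteristic lines; see also [13].

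We know of no earlier theorem that places the adjoint vector of a general game in a generalized gradient of its nonsmooth value along a whole play, even in Clarke's. That is our subject. We claim no priority for extremum conditions as such.

## 2. The Adjoint Vector and the Value Function

We now state the results. The two theorems are proved in the appendices.

### a) Plays

A *play* is a measure $\mu=dt\,\mu_t(du,dv)$ on $[0,T]\times U\times V$, where the $\mu_t$ are probability measures. Plays form a compact metrizable space in the weak topology, and a pair of controls is a play with Dirac $\mu_t$. The trajectory $x_\mu$ solves $\dot x=\int f\,d\mu_t$, $x(0)=x^0$. Put

$$A(t)=\int f_x(t,x_\mu(t),u,v)\,d\mu_t,\qquad \dot\Phi_\mu=A\Phi_\mu,\quad\Phi_\mu(0)=I .$$

Both $x_\mu$ and $\Phi_\mu$ depend continuously on $\mu$ in the uniform norm.

The *limiting plays* of a sequence $\alpha_j$ are the limits of subsequences of plays $(\alpha_j[v_j],v_j)$. A random play is *adapted* if its restriction to $[0,t]$ is $\mathcal F_t$-measurable for every $t$.

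Let $\partial\mathcal H(t,x,p)$ be the convex hull of all limits of $(\mathcal H_x,\mathcal H_p)(t_i,x_i,p_i)$ as $(t_i,x_i,p_i)\to(t,x,p)$. This map has a closed graph. It contains Clarke's gradient of $\mathcal H(t,\cdot,\cdot)$ and equals it for autonomous systems.

### b) The Relation for a Prescribed Strategy

**Theorem 1.** *Assume (A), and let $\alpha_j$ be any minimizing sequence. Then there are a filtered probability space, an adapted random limiting play $\mu$ of this sequence with trajectory $x(t)$, and a bounded adapted process $p(t)$, right-continuous with left limits, for which the following hold almost surely.*

1) *For every $t\in[0,T)$,*
$$\big(\mathcal H(t,x(t),p(t)),\,-p(t)\big)\in\partial^+S(t,x(t)).\tag{2.1}$$
*Also $-p(T)\in\partial g(x(T))$, and $S(t,x(t))=S(0,x^0)$ for all $t$.*

2) *The process $M(t)=p(t)+\int_0^tA^{\mathsf T}p\,ds$ is a martingale.*

3) *For $\mu$-almost every $(t,u,v)$,*
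$$H(t,x(t),p(t),u,v)=\max_{u'}H(t,x(t),p(t),u',v)=\mathcal H(t,x(t),p(t)).$$

4) *For almost every $t$, $\ (A^{\mathsf T}p,\dot x)\in\partial\mathcal H(t,x,p)$.*

*Moreover, for any given Fréchet subgradient $\xi$ of $S(0,\cdot)$ at $x^0$, one can arrange that $\mathsf E\,p(0)=-\xi$.*

The system remains deterministic; the probability law is part of the multiplier. The last assertion is a converse to (2.1). If $g\in C^1$, it gives

$$S_x(0,x^0)=\mathsf E\big[\Phi_\mu(T)^{\mathsf T}\nabla g(x(T))\big]$$

at every point where $S(0,\cdot)$ is differentiable.

### c) The Canonical Inclusion and a Two-Sided Relation

**Theorem 2.** *Assume (A). There are a filtered probability space, adapted processes $x(t),y(t)$ with Lipschitz paths and $x(0)=x^0$, and a bounded adapted process $p(t)$, right-continuous with left limits, such that $M=p+y$ is a martingale and, almost surely,*

$$(\dot y,\dot x)\in\partial\mathcal H(t,x,p)\ \text{ a.e.},\qquad -p(T)\in\partial g(x(T)),\qquad S(t,x(t))\equiv S(0,x^0),$$

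$$\big(\mathcal H(t,x(t),p(t)),\,-p(t)\big)\in\partial^+S(t,x(t))\cap\partial^-S(t,x(t))\quad\text{for every }t\in[0,T).\tag{2.2}$$

*The last assertion of Theorem 1 holds here too.*

Where $\mathcal H$ is smooth, the equations read $\dot x=\mathcal H_p$, $dp=-\mathcal H_x\,dt+dM$.

Relation (2.2) has a simple geometric meaning. Suppose that near some surface $S$ is the minimum, or the maximum, of two smooth functions with different gradients. Clarke's gradient on the surface is a segment, but the set in (2.2) consists of its two endpoints only. Thus even during motion along the surface, $(\mathcal H,-p)$ equals one of the two one-sided gradients. It may jump between them, and the martingale condition governs the jumps.

### d) The Smooth Case and the Case of One Player

**Corollary.** *Assume (A), and let $S$ be $C^1$ on an open, possibly empty, set $\Gamma\subset(0,T)\times\mathbb R^n$.*

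1) *In both theorems, $p=-S_x$ and $S_t=\mathcal H$ whenever $(t,x(t))\in\Gamma$. If $S_x$ is locally Hölder in $(t,x)$ on $\Gamma$ with exponent greater than $1/2$, then $M$ is constant on each time interval spent in $\Gamma$.*

2) *Let $V$ be a point and $u^*$ any optimal control. Then $\bar p=\mathsf Ep$ from Theorem 1 satisfies the ordinary adjoint equation, the maximum condition for $u^*$, and $-\bar p(T)\in\partial g$. It also satisfies $(\mathcal H(t,x,\bar p),-\bar p)\in\partial S(t,x(t))$ for $0<t<T$.*

*Proof.* In $\Gamma$ both limiting sets reduce to the gradient. Under the Hölder condition, start $M$ at a rational time and stop it on leaving a compact subset of $\Gamma$. It is then a continuous martingale of zero quadratic variation, hence constant.

In case 2) the only limiting play is $u^*$, so $x$ and $A$ are not random, and we take expectations in items 1)–3). By convexity of $\mathcal H$ in $p$, for a.e. $t$,

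$$\mathsf E\mathcal H(t,x,p)=\bar p\cdot f(t,x,u^*)\le\mathcal H(t,x,\bar p)\le\mathsf E\mathcal H(t,x,p).$$

Right-continuity extends the equality of the last two terms to all $t<T$. ∎

Under (A) we thus recover Theorem 6 of [1]. Bellman's equation follows by starting at each point of $\Gamma$, and the max-optimal case by replacing $g$ with $-g$. We also recover the relation of [5] for $C^1$ dynamics, as the average of the sharper relation (2.1). We do not treat unbounded controls, constraints on the state or the endpoint, dynamics that are merely Lipschitz, or the fixed-time gradient $\partial_xS$ of [4, 6].

### e) The Role of the Martingale Term

In the examples $T=2$, $x^0=0$, and controls range over $[-1,1]$. The functions $\rho_1,\rho_2\ge0$ are smooth, have integral $1$, and are positive exactly on $(0,1)$ and $(1,2)$ respectively.

**Example 1.** *In a game there may be no deterministic adjoint vector at all.* Let $\dot x=\rho_1v+\rho_2u$ and $g=-x^2$. The minimizer can secure $|x(2)|=|x(1)|+1$, so $S(0,0)=-1$. A deterministic solution of 1)–3) would have $p\equiv2x(2)=\pm2$. Item 3) then forces $v=-\operatorname{sign}p$ on $(0,1)$ and $u=\operatorname{sign}p$ on $(1,2)$. This gives $x(2)=0$, a contradiction. Adjoining a coordinate equal to $-x^2$ makes the cost linear, as in [1].

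**Example 2.** *Even for one player, (2.1) can fail for every deterministic adjoint arc.* Let $\dot x=\rho_1u$, $g=|x|$, $u^*\equiv0$. The maximum condition forces a deterministic $p$ to vanish. For $t>1$, however, $S=|x|$ and $\partial^+S(t,0)=\{(0,\pm1)\}$. The martingale that jumps from $0$ to $\pm1$ at $t=1$ satisfies Theorem 1.

**Example 3.** *Relation (2.1) cannot be replaced by (2.2) in Theorem 1.* Let $\dot x_1=ux_2$, $\dot x_2=0$, $g=x_1$, $u^*\equiv0$. Then $S=x_1-(2-t)|x_2|$, and necessarily $p\equiv(-1,0)$. But $\partial^-S(t,0)=\{(0,1,\pm(2-t))\}$.

## APPENDIX I

In the proofs we use $q=-p$ and

$$K(t,x,q)=\max_v\min_u q\cdot f=-\mathcal H(t,x,-q).$$

The set $\partial K$ is defined in the same way as $\partial\mathcal H$.

We first prove an extremum principle for strategies. Reading the derivatives of a regularized value as expectations follows Evans's adjoint method [12]. The lower estimate in Step 2 is a form of the extremal shift of Krasovskii and Subbotin [14].

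**Lemma 1.** *Let $f,f_x$ be bounded and uniformly continuous, and let $g$ be Lipschitz. Let $w$ be Lipschitz on $[0,T]\times\mathbb R^n$, with $w(T,\cdot)\le g$ and*

$$a+K(t,x,q)\ge0\quad\text{for }(a,q)\in D^+w(t,x),\ 0<t<T.\tag{I.1}$$

*Suppose $\limsup J(\alpha_j)\le w(0,x^0)$. Then there are an adapted random limiting play $\mu$ and a bounded adapted process $q$, right-continuous with left limits, such that $\Phi_\mu^{\mathsf T}q$ is a martingale and, almost surely, $q(T)\in\partial g(x_\mu(T))$ and*

$$q(t)\cdot f(t,x_\mu,u,v)=\min_{u'}q(t)\cdot f(t,x_\mu,u',v)=K(t,x_\mu,q(t))\quad\mu\text{-a.e.}\tag{I.2}$$

*If $\xi$ is a Fréchet subgradient of $w(0,\cdot)$ at $x^0$, one can have $\mathsf Eq(0)=\xi$.*

**Proof. Step 1: a discrete game with penalized deviations.** Put $N=2^j$, $h=T/N$, $t_k=kh$, $\sigma=h^{2/3}$. Choose finite $1/j$-nets $U_j\subset U$ and $V_j\subset V$. Constants $C$ do not depend on $j$, and $o(1)$ refers to $j\to\infty$, uniformly in the other variables.

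For a finite family of numbers define

$$\operatorname{smin}z_i=-\theta\ln\sum e^{-z_i/\theta},\qquad\operatorname{smax}z_i=-\operatorname{smin}(-z_i),$$

where $\theta>0$ and $\theta\ln(|U_j|+|V_j|+1)\le h^2$. These functions are smooth, and their partial derivatives $\pi_i$ are probability weights. The entropy bound gives

$$\operatorname{smin}z_i\le\min z_i\le\sum\pi_iz_i\le\operatorname{smin}z_i+h^2,\tag{I.3}$$

and symmetrically for smax.

The minimizer will feed $\alpha_j$ with *signals* $s=(s_0,\dots,s_{k-1})\in V_j^k$, which may differ from the opponent's actual moves. For $v\in V_j$ and $u\in U_j\cup\{*\}$ put

$$F_k(y,u,v)=\int_{t_k}^{t_{k+1}}f(t,y,u(t),v)\,dt .$$

Here $u(t)\equiv u$ if $u\in U_j$. If $u=*$, then $u(t)$ is the response of $\alpha_j$ to the step function with values $s_0,\dots,s_{k-1},v$.

Let $\zeta$ be a standard Gaussian vector, and let $g_\sigma$ be a mollification of $g$ over balls of radius $\sigma$. For $\kappa\in[0,1]$ define $W_N(s,y)=g_\sigma(y)$ and

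$$\begin{aligned}
B_k(s,v,y)&=\operatorname*{smin}_{v'\in V_j}\{W_{k+1}(sv',y)+\kappa h\mathbf 1_{v'\ne v}\},\\
\bar B_k(s,v,y)&=\mathsf EB_k(s,v,y+\sigma\zeta),\\
W_k(s,y)&=\operatorname*{smax}_{v\in V_j}\ \operatorname*{smin}_{u\in U_j\cup\{*\}}\{\bar B_k(s,v,y+F_k(y,u,v))+\kappa h\mathbf 1_{u\ne*}\}.
\end{aligned}\tag{I.4}$$

By induction these functions are $C^1$ in $(y,\kappa)$, with first derivatives bounded by $C$. We write $W_0(y,\kappa)$ for the initial function.

The weights of these operations define a random process, started at $Y_0=y$. At step $k$, draw $v_k$ and then $u_k$ with the weights in the last line of (I.4). Put

$$Y_{k+1}=Y_k+F_k(Y_k,u_k,v_k)+\sigma\zeta_k,$$

where $\zeta_k$ is an independent copy of $\zeta$. Then draw $s_k$ with the weights in the first line, evaluated at $Y_{k+1}$.

Let $\mathcal E_k$ be generated by the steps before $k$, and put $Q_k=\nabla_yW_k(s_0\dots s_{k-1},Y_k)$. Let $\nu$ count the *deviations*, that is, the events $u_k\ne*$ and $s_k\ne v_k$. The chain rule gives

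$$Q_k=\mathsf E[(I+\partial_yF_k)^{\mathsf T}Q_{k+1}\mid\mathcal E_k],\qquad\partial_\kappa W_0=h\,\mathsf E\nu.\tag{I.5}$$

Let $\mu_j$ be the play of $\alpha_j$ against the step function of signals, and $X$ its trajectory. On steps without deviation, $Y$ and $X$ use the same controls. So, however the moves are chosen, Gronwall's inequality gives

$$\max_k|Y_k-X(t_k)|\le C\Big(|y-x^0|+h+h\nu+\sigma\max_k\Big|\sum_{i<k}\zeta_i\Big|\Big).\tag{I.6}$$

By Doob's inequality the last term has expectation $O(\sigma\sqrt N)=o(1)$.

**Step 2: the penalty has almost no effect on the value.** We claim that, for some positive $\eta_j\to0$ and all $y,\kappa$,

$$W_0(x^0,\kappa)\le w(0,x^0)+\eta_j,\qquad W_0(y,\kappa)\ge w(0,y)-\eta_j.\tag{I.7}$$

Taking $u=*$ and $v'=v$ in (I.4) gives

$$W_k(s,y)\le h^2+\max_v\mathsf EW_{k+1}(sv,\,y+F_k(y,*,v)+\sigma\zeta).$$

Iterate this with the maximizing $v$. We obtain $W_0(x^0,\kappa)\le\mathsf Eg_\sigma(Y_N)+Nh^2$ for a process with $\nu=0$. Since $g(X(T))\le J(\alpha_j)$, the first bound follows from (I.6).

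For the second, let $L$ be a Lipschitz constant of $w$, let $\lambda=h^{1/6}$, and put

$$w^\lambda(t,y)=\max_{\tau\in[0,T],\,z}\Big\{w(\tau,z)-\frac{|\tau-t|^2+|z-y|^2}{2\lambda}\Big\}.$$

Then $0\le w^\lambda-w\le C\lambda$. Take a maximizer $(\tau,z)$ for $(t_k,y)$, and put $(a,q)=(\tau-t_k,z-y)/\lambda$. We have $|(a,q)|\le2L$ and, for every $\delta\in\mathbb R^n$,

$$w^\lambda(t_{k+1},y+\delta)\ge w^\lambda(t_k,y)+ah+q\cdot\delta-\frac{h^2+|\delta|^2}{2\lambda}.$$

If $2L\lambda<t_k<T-2L\lambda$, then $0<\tau<T$ and $(a,q)\in D^+w(\tau,z)$. Choose $v\in V_j$ nearest to a maximizer in $K(\tau,z,q)$. By (I.1) and uniform continuity, $ah+q\cdot F_k(y,u,v)\ge-o(h)$ for every $u$. Since $\sigma^2/\lambda=o(h)$,

$$\max_v\min_u\mathsf Ew^\lambda(t_{k+1},y+F_k+\sigma\zeta)\ge w^\lambda(t_k,y)-o(h).$$

On the remaining $O(\lambda/h)$ steps the same inequality holds with error $O(h)$. The penalties are nonnegative, the two smin operations lose at most $2h^2$ per step, and $g_\sigma\ge w^\lambda(T,\cdot)-o(1)$. Backward induction proves the second bound.

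**Step 3: choice of $y$ and $\kappa$.** If $\xi$ is given, take $\psi\in C^1$ with $\psi\le w(0,\cdot)$ on a closed ball about $x^0$, with equality at $x^0$ and $\nabla\psi(x^0)=\xi$. Minimize

$$W_0(y,\kappa)-\psi(y)+|y-x^0|^2+(\kappa-2\sqrt{\eta_j})^2$$

over that ball and $\kappa\in[0,1]$. If $\xi$ is not given, fix $y=x^0$, put $\psi(x^0)=w(0,x^0)$, and minimize in $\kappa$ alone.

By (I.7), the two quadratic terms at a minimizer total at most $2\eta_j$. For large $j$ the minimizer is therefore interior, and stationarity and (I.5) give

$$y\to x^0,\qquad\kappa\to0,\qquad h\,\mathsf E\nu\to0,\qquad Q_0\to\xi\ \text{ if }\xi\text{ is given}.\tag{I.8}$$

We use these $y,\kappa$ from now on.

**Step 4: the extremum conditions.** Fix $k,s$ and some $v^\circ\in V_j$, and write $B^\circ=\bar B_k(s,v^\circ,\cdot)$. The functions $B_k(s,v,\cdot)$ for different $v$ differ by at most $\kappa h$. Gaussian smoothing satisfies $|\nabla\mathsf E\phi(\cdot+\sigma\zeta)|\le C\sup|\phi|/\sigma$. Apply this to those differences and to $\nabla B_k$. It gives

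$$|\bar B_k-B^\circ|\le\kappa h,\qquad|\nabla\bar B_k-\nabla B^\circ|\le Ch/\sigma,\qquad|\nabla^2\bar B_k|\le C/\sigma .$$

Hence every expression in braces in the last line of (I.4) has gradient $\nabla B^\circ(y)+O(h/\sigma)$. So does $W_k$, whose gradient is their weighted mean. At $y=Y_k$ that expression therefore equals

$$B^\circ(Y_k)+Q_k\cdot F_k(Y_k,u,v)+O(\kappa h+h^2/\sigma),$$

and the error is $o(h)$. Introduce

$$R(t,x,q,u,v)=\big[q\cdot f(t,x,u,v)-\min_{u'}q\cdot f(t,x,u',v)\big]+\big[K(t,x,q)-\min_{u'}q\cdot f(t,x,u',v)\big].$$

Both brackets are nonnegative, so (I.2) means $R=0$. Apply (I.3) to the draws of $u_k$ and $v_k$, and use the density of the nets. This yields

$$\mathsf E\int_{t_k}^{t_{k+1}}R(t,Y_k,Q_k,u_k(t),v_k)\,dt=o(h).\tag{I.9}$$

Define $\Phi_0=I$ and $\Phi_{k+1}=(I+\partial_yF_k)\Phi_k$. By (I.5), $\Phi_k^{\mathsf T}Q_k$ is a uniformly bounded martingale. Denote its right-continuous step interpolation by $m_j(t)$. From (I.6), (I.8), uniform continuity of $f_x$ and Gronwall's inequality,

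$$\max_k|Y_k-X(t_k)|+\max_k|\Phi_k-\Phi_{\mu_j}(t_k)|\to0\quad\text{in probability}.\tag{I.10}$$

Steps with deviations contribute at most $Ch\,\mathsf E\nu$ to the sum of (I.9). Consequently

$$\mathsf E\int R\big(t,x_{\mu_j}(t),\Phi_{\mu_j}(t)^{-\mathsf T}m_j(t),u,v\big)\,d\mu_j\to0.\tag{I.11}$$

**Step 5: passage to the limit.** Let $\mathcal D$ be the set of dyadic points of $[0,T]$. The pairs $(\mu_j,(m_j(r))_{r\in\mathcal D})$ lie in one compact metrizable space. A subsequence therefore converges in law to some $(\mu,m)$.

For each $i$, the closure of the set of plays of all $\alpha_j$ with $j\ge i$ has probability one. Thus $\mu$ is a limiting play.

Let $\mathcal G_r$ be generated by $\mu|_{[0,r]}$ and the $m(r')$ with $r'\le r$. Restriction of plays is continuous, so the martingale identities, tested against bounded continuous functions, pass to the limit. Hence $m$ is a bounded $\mathcal G_r$-martingale on $\mathcal D$.

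For $t<T$ put $\mathcal F_t=\bigcap_{r>t}\mathcal G_r$ and $\hat m(t)=\lim_{r\downarrow t}m(r)$, where $r>t$. Put $\mathcal F_T=\mathcal G_T$ and $\hat m(T)=m(T)$, and complete the filtration. Then $\hat m$ is a martingale, right-continuous with left limits. Define $q=\Phi_\mu^{-\mathsf T}\hat m$.

If $\xi$ is given, $\mathsf Eq(0)=\mathsf Em(0)=\xi$. The vector $Q_N=\nabla g_\sigma(Y_N)$ lies in the closed convex hull of the values of $\partial g$ within distance $\sigma$ of $Y_N$. Since $\partial g$ is convex-valued and upper semicontinuous, (I.10) gives $q(T)\in\partial g(x_\mu(T))$.

Finally, let $t^{(i)}$ be the first multiple of $2^{-i}T$ greater than $t$. Orthogonality of martingale increments gives, for $j\ge i$,

$$\mathsf E\int_0^T|m_j(t^{(i)})-m_j(t)|^2dt\le C2^{-i}.$$

The function $R$ is Lipschitz in $q$. Replacing $m_j(t)$ by $m_j(t^{(i)})$ therefore changes (I.11) by at most $C2^{-i/2}$. The new integral is a bounded continuous function of $(\mu_j,m_j)$, so

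$$\mathsf E\int R\big(t,x_\mu,\Phi_\mu^{-\mathsf T}m(t^{(i)}),u,v\big)\,d\mu\le C2^{-i/2}.$$

Letting $i\to\infty$ and using dominated convergence, we obtain (I.2). ∎

## APPENDIX II

**Lemma 2.** *Let $\Delta$ be a lower semicontinuous function on a closed subset of a Euclidean space, with values in $[0,1]$. There is a smooth $d\ge0$ on the whole space, with $d$, $\nabla d$, $\nabla^2d$ bounded in norm by $1$, such that on the given set $d\le\Delta$, and $d=0$ exactly where $\Delta=0$.*

*Proof.* Extend $\Delta$ by $1$. Cover the open set $\{\Delta>0\}$ by countably many open balls, on each of which $\Delta$ has a positive lower bound. Add up bump functions, each positive exactly on one ball, with sufficiently small positive coefficients. ∎

**Proof of Theorem 1.** We construct an enlarged game in which the given strategies remain minimizing, and whose extremum conditions contain items 1) and 4). The use of an additional control for such a purpose is due, for one player, to Clarke and Vinter [4].

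All arcs from $x^0$ with $|\dot x|\le C(1+|x|)$ stay in some ball. Multiply $f$ and $g$ by a smooth cutoff in $x$, with values in $[0,1]$, equal to $1$ on a sufficiently larger ball. This does not change $S$ or $\mathcal H$ near those arcs. So, here and in Appendix III, we may assume that $f$ and $g$ have compact support in $x$, and use (1.2).

**Step 1: a modified value function.** Put $S_0=S(0,x^0)$, $\chi(\tau)=\max(S_0-\tau,0)^2$ and

$$w=S-(T-t)\chi(S),\qquad\gamma=1-(T-t)\chi'(S)\ge1 .$$

Then $w$ is Lipschitz, with constant $L$ say, $w(T,\cdot)=g$, and $w(0,x^0)=S_0$. At $x^0$, the functions $w(0,\cdot)$ and $S(0,\cdot)$ have the same Fréchet subgradients.

The change from $S$ to $w$ is $C^1$ and invertible. So the elements of $\partial^+w$ are the pairs $(\chi(S)+\gamma a,\gamma q)$ with $(a,q)\in\partial^+S$. By (1.2) and the homogeneity of $K$,

$$(\chi(S)+\gamma a)+K(t,x,\gamma q)=\chi(S)+\gamma\big(a+K(t,x,q)\big)\ge0 .$$

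Equality forces $\chi(S)=0$ and $\gamma=1$. Thus $a+K\ge0$ on $\partial^+w$, and

$$(-K,q)\in\partial^+w(t,x)\quad\Longrightarrow\quad S(t,x)\ge S_0\ \text{ and }\ (-K,q)\in\partial^+S(t,x).\tag{II.1}$$

**Step 2: the enlarged game.** For $z=(x,q)$ write $G(t,z,u,v)=q\cdot f(t,x,u,v)$. For $\ell\in\mathbb R^{2n}$ put $\beta(\ell)=\ell/\sqrt{1+|\ell|^2}$. Let $L_1$ bound $\partial K$ for $|q|\le L+1$.

Let $\Sigma$ be the closed set of $(t,x,\ell,c,r)$ such that

$$r\in\partial K\big(t,(x,c)+\vartheta\beta(\ell)\big)\quad\text{for some }\vartheta\in[0,1].$$

Put $\Delta=1$ off $\Sigma$. On $\Sigma$ put

$$\Delta=\min\big\{1,\ \inf\{a+K(t,x,c):(a,c)\in\partial^+w(t,x)\}\big\},\qquad\inf\emptyset=+\infty .$$

The graph of $\partial^+w$ is closed and its values are bounded. Hence $\Delta$ is lower semicontinuous, and a finite infimum is attained. Take $d$ from Lemma 2.

The enlarged state is $(x,\ell,x_{n+1})$, starting at $(x^0,0,0)$. The maximizer chooses $(v,c,r)$ with $|c|\le L$ and $|r|\le L_1$. The minimizer chooses $(u,e,e',b)$ with $|e|,|e'|\le1$ and $b\in[0,1]$. The cost is $g(x(T))+x_{n+1}(T)$, and

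$$\begin{aligned}
\dot x&=f(t,x,u,v)+e,\qquad\dot\ell=e',\\
\dot x_{n+1}&=-c\cdot e-b\,d(t,x,\ell,c,r)+G\big(t,(x,c)+\beta(\ell),u,v\big)-G\big(t,(x,c),u,v\big)-r\cdot\beta(\ell).
\end{aligned}$$

These data have the regularity required in Lemma 1.

We check (I.1) for $w+x_{n+1}$. Its supergradients are the vectors $(a,q,0,1)$ with $(a,q)\in D^+w(t,x)$. Write $z=(x,q)$. Let the maximizer take $c=q$ and a point $v$ attaining $K(t,z+\beta)$. By Lebourg's mean value theorem [2], he can choose $r$ so that

$$(t,x,\ell,c,r)\in\Sigma,\qquad K(t,z+\beta)-K(t,z)=r\cdot\beta .$$

For every reply of the minimizer,

$$a+q\cdot\dot x+\dot x_{n+1}=a+G(t,z+\beta,u,v)-r\cdot\beta-bd\ \ge\ a+K(t,z)-d\ \ge\ 0 .$$

The strategies $\tilde\alpha_j[v,c,r]=(\alpha_j[v],0,0,0)$ keep $\ell$ and $x_{n+1}$ equal to zero, so their costs tend to $S_0$. Lemma 1 applies, with $(\xi,0,1)$ as the subgradient if $\xi$ is given. It yields a play $\tilde\mu$ and a process $(q,q_\ell,q_{n+1})$.

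**Step 3: the conclusions.** The play $\tilde\mu$ is concentrated on $e=e'=0$, $b=0$. Its projection $\mu$ is a limiting play of $\alpha_j$. Along it, the martingale of Lemma 1 is

$$\big(\Phi_\mu^{\mathsf T}q,\ \ q_\ell+q_{n+1}\Xi,\ \ q_{n+1}\big),\qquad\Xi(t)=\int_0^t\!\!\int\big(\nabla_zG(s,(x,c),u,v)-r\big)\,d\tilde\mu_s\,ds .$$

The terminal conditions are $q(T)\in\partial g(x(T))$, $q_\ell(T)=0$ and $q_{n+1}(T)=1$. Hence $q_{n+1}\equiv1$. Integration by parts in the first component gives item 2).

The function appearing in (I.2) is now

$$q\cdot f(t,x,u,v)+(q-c)\cdot e+q_\ell\cdot e'-b\,d(t,x,0,c,r).$$

It is minimized at the played action $(u,0,0,0)$. Therefore, $\tilde\mu$-a.e.,

$$c=q(t),\qquad q_\ell(t)=0,\qquad d(t,x(t),0,c,r)=0,$$

and $u$ minimizes $q\cdot f(t,x,\cdot,v)$. Comparing the maximizer's action $(v,c,r)$ with $(v',c,r)$ shows that this minimum equals $K$. This proves item 3).

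Since $d=0$ implies $\Delta=0$, we have, $\tilde\mu$-a.e.,

$$r\in\partial K(t,x(t),q(t)),\qquad\big(-K(t,x(t),q(t)),\,q(t)\big)\in\partial^+w(t,x(t)).$$

By right-continuity and closedness of the graph, the second inclusion holds for every $t<T$. Now (II.1) gives (2.1) and $S(t,x(t))\ge S_0$.

For the reverse inequality, fix the opponent's control up to time $t$. The continuation of $\alpha_j$ is then a strategy for the remaining game. So $S(t,x(t))\le J(\alpha_j)$ along every play of $\alpha_j$, and $S(t,x(t))\le S_0$ along limiting plays. This completes item 1).

Finally, right-continuity gives $q_\ell\equiv0$. So $\Xi$ is a martingale with Lipschitz paths starting at zero, and it vanishes. Because $\partial K$ is convex-valued, for a.e. $t$,

$$(A^{\mathsf T}q,\dot x)=\int r\,d\tilde\mu_t\in\partial K(t,x,q).$$

With $p=-q$ this is item 4). The assertion about $\xi$ is inherited from Lemma 1. ∎

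## APPENDIX III

**Proof of Theorem 2.** Let $L$ be a Lipschitz constant of $S$. By (1.2), the lower semicontinuous function

$$\Delta(t,x,c)=\min\big\{1,\ \inf\{-a-K(t,x,c):(a,c)\in\partial^-S(t,x)\}\big\}$$

is nonnegative. It vanishes exactly when $(-K(t,x,c),c)\in\partial^-S(t,x)$. Let $\varphi$ be the function that Lemma 2 provides for it.

We use the max-min representation of a Hamiltonian from [3]. Consider the game

$$\dot x=f(t,x,u,v)+e,\qquad\dot x_{n+1}=\varphi(t,x,c)-c\cdot e,$$

with cost $g(x(T))+x_{n+1}(T)$. The maximizer chooses $v$ and $|c|\le L+1$, and the minimizer chooses $u$ and $|e|\le1$.

The function $\varphi$ is $1$-Lipschitz in $c$. So for $q_{n+1}>0$ and $|q|\le(L+1)q_{n+1}$, the max-min function of this game is

$$K'=K+\max_c\{q_{n+1}\varphi(t,x,c)-|q-q_{n+1}c|\}=K(t,x,q)+q_{n+1}\varphi(t,x,q/q_{n+1}).\tag{III.1}$$

On $D^+S$ we have $a+K+\varphi\ge0$, because $\varphi\ge0$. On $D^-S$ we have $a+K+\varphi\le0$, because $\varphi\le\Delta$. The uniqueness theorem quoted in section 1b shows that the value of the new game is $S+x_{n+1}$.

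Apply Theorem 1 to any minimizing sequence of this game from $(x^0,0)$, with subgradient $(\xi,1)$ if $\xi$ is given. The dynamics do not depend on $x_{n+1}$, so $q_{n+1}\equiv1$. Relation (2.1) gives $|q|\le L$ and

$$(-K-\varphi,\ q(t))\in\partial^+S(t,x(t))\qquad\text{for every }t<T .$$

But $a+K\ge0$ on $\partial^+S$. Therefore $\varphi(t,x(t),q(t))=0$, and so $\Delta(t,x(t),q(t))=0$. These two facts give (2.2).

At these points the last term of (III.1) is smooth, nonnegative and zero, so its gradient vanishes. Let $y$ consist of the first $n$ components of the integral in item 2). Item 4) of Theorem 1 then reduces to

$$\dot x_{n+1}=0,\qquad(\dot y,\dot x)\in\partial\mathcal H(t,x,p).$$

In particular $|\dot x|\le C(1+|x|)$, so the path stays where the cutoff has no effect. Since $S+x_{n+1}$ is constant along the path, so is $S$. The martingale property, the terminal condition and the assertion about $\xi$ follow from Theorem 1. ∎

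## LITERATURE CITED

[1] L. I. Rozonoér, "The maximum principle of L. S. Pontryagin in optimal-system theory. Part III," Automation and Remote Control 20, 1517 (1959).

[2] F. H. Clarke, Optimization and Nonsmooth Analysis (Wiley, 1983).

[3] L. C. Evans and P. E. Souganidis, "Differential games and representation formulas for solutions of Hamilton–Jacobi–Isaacs equations," Indiana Univ. Math. J. 33, 773 (1984).

[4] F. H. Clarke and R. B. Vinter, "The relationship between the maximum principle and dynamic programming," SIAM J. Control Optim. 25, 1291 (1987).

[5] R. B. Vinter, "New results on the relationship between dynamic programming and the maximum principle," Math. Control Signals Systems 1, 97 (1988).

[6] P. Bettiol, H. Frankowska and R. B. Vinter, "Improved sensitivity relations in state constrained optimal control," Appl. Math. Optim. 71, 353 (2015).

[7] P. Cannarsa, H. Frankowska and T. Scarinci, "Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control," arXiv:1408.5354.

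[8] R. Isaacs, Differential Games (Wiley, 1965).

[9] A. A. Melikyan, Generalized Characteristics of First Order PDEs (Birkhäuser, 1998).

[10] Yu. S. Ledyaev, "The maximum principle for optimal strategies in differential games," Dokl. Akad. Nauk SSSR 308, 41 (1989).

[11] N. N. Krasovskii and V. E. Tret'yakov, "Stochastic program synthesis for a positional differential game," Dokl. Akad. Nauk SSSR 259, 24 (1981).

[12] L. C. Evans, "Adjoint and compensated compactness methods for Hamilton–Jacobi PDE," Arch. Ration. Mech. Anal. 197, 1053 (2010); "Envelopes and nonconvex Hamilton–Jacobi equations," Calc. Var. Partial Differential Equations 50, 257 (2014).

[13] H.-B. Chen, "Envelope representation of Hamilton–Jacobi equations from spin glasses," arXiv:2412.20610.

[14] N. N. Krasovskii and A. I. Subbotin, Game-Theoretical Control Problems (Springer, 1988).
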